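# A Reeb-Graph Limit for Greedy Regionalization of Spatial Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Contiguity-constrained Ward clustering is a standard greedy method for dividing a map into homogeneous regions. It has recently been used to summarize point-level predictions without artificial bridges between distant areas. We explain why it avoids such bridges and bound its error. On any graph, the method never reverses the order of two adjacent values. For our limit theorems, the predictor has a finite Reeb graph and regular level sets, as does any nonconstant real-analytic function on a convex polytope. The $n$ locations fill the domain, the predictions have a limiting density, and neighbors are joined within a radius that vanishes more slowly than the spacing of the locations. As $n\to\infty$, the $l$ groups converge along subsequences to unions of entire contours, with mean squared error $O(l^{-2})$ in every dimension. As $l$ then grows, this error is asymptotically within a factor of $3$ of the best connected partition with uniformly small residuals. If the Reeb graph has maximum degree three, the two-stage problem of Shikuri (2026) converges in value to a partitioning problem on that graph. If the graph is also a tree, a polynomial-time dynamic program attains the limit. No constant ratio of radius to spacing guarantees the rate $l^{-2}$. On the square grid, we prove a tight finite-sample bound of order $l^{-1}$ for bounded predictions with boundedly many monotone runs in each row and column.

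## 1 Introduction

Spatial regionalization divides a set of locations into a few connected regions with similar values. One of its most common algorithms is the method of Ward (1963) under a contiguity constraint, which repeatedly merges the two adjacent groups whose union increases the squared error least. It appears as stepwise optimization in image segmentation (Beaulieu and Goldberg, 1989) and as a variant of REDCAP in geography (Guo, 2008).

Shikuri (2026) applies regionalization to the predictions of a black-box model at individual locations. At this resolution, connectivity is a weak requirement, because a thin bridge can join two distant areas at almost no cost. That work therefore forms $l$ groups by Ward merging and then optimizes $m$ regions under a constraint defined through these groups. Three questions remain. First, the constraint excludes bridges only if the groups themselves contain none, which is expected but not proved. Second, the guarantees are expressed through the error of the groups, which is not bounded. Third, it is unknown what the optimal regions represent independently of the groups, and computing them becomes expensive as $m$ and $l$ grow.

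Existing theory does not answer these questions. Großwendt et al. (2019) prove that Ward's method without a contiguity constraint is a constant-factor approximation for scalar data. Under the constraint, even the merge costs need not be monotone (Ferligoj and Batagelj, 1982; Randriamihamison et al., 2021). Koepfler et al. (1994) analyze region merging with a boundary-length penalty, and Acharya et al. (2016) analyze a modified merging rule on a line. In the worst case, connected clustering problems are hard to approximate within polynomial factors (Eube et al., 2025; Hillebrand et al., 2026). We know of no approximation guarantee for the unmodified method on a two-dimensional domain that allows a continuously varying predictor.

In this study, we answer the three questions for regular predictors on densely connected samples. The central object is the Reeb graph (Reeb, 1946), obtained by collapsing each contour of the predictor to a point. Methods such as Mapper are designed to estimate this graph (Singh et al., 2007; Carrière et al., 2018). Ward merging makes no reference to contours, yet we show that it partitions the Reeb graph in the limit. This rules out bridges. It also yields a dimension-free error rate, an asymptotic approximation ratio, and a description of the two-stage optimum that does not involve the groups. These results let $n$ grow before $l$ and require neighborhoods that grow relative to the spacing of the locations. We show that the latter requirement cannot be dropped, and we determine the worst-case rate on the square grid for predictions with boundedly many monotone runs. Appendix A lists the notation, and Appendix B contains the proofs.

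## 2 Spatial Regionalization

Let $G=(V,E)$ be a connected graph on $V=\{1,\dots,n\}$. Vertex $i$ has a prediction $f_i$, and all predictions lie in an interval of length $R$. For nonempty $A\subseteq V$, let $w(A)=|A|/n$, and let $\mu(A)$ be the mean prediction in $A$. The error of a partition $\mathcal P$ is
$$
D(\mathcal P)=\frac1n\sum_{A\in\mathcal P}\sum_{i\in A}(f_i-\mu(A))^2 .
$$
Merging $A$ and $B$ increases the error by
$$
c(A,B)=\frac{w(A)w(B)}{w(A)+w(B)}(\mu(A)-\mu(B))^2\le w(A)(\mu(A)-\mu(B))^2. \tag{1}
$$
The inequality is strict unless the means agree.

Ward merging starts from the partition $\mathcal P_n$ into singletons. It obtains $\mathcal P_{l-1}$ from $\mathcal P_l$ by merging an adjacent pair of minimum cost $\lambda_l$. All our results hold for every way of breaking ties. We call the members of these partitions *groups*. By construction,
$$
D(\mathcal P_l)=\sum_{t>l}\lambda_t. \tag{2}
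$$

The second stage of Shikuri (2026) takes $\mathcal P_l$ as its sublabel groups and forms at most $m$ connected regions. In the search space $\underline\Omega$, each region is a union of groups. In the larger space $\Omega$, groups may be split, provided that each region stays connected or becomes empty after any collection of split groups is deleted. Let $D_m(\underline\Omega)$ and $D_m(\Omega)$ be the optimal errors. Proposition 3.1 and Corollary 4.8 of that work give
$$
0\le \sqrt{D_m(\underline\Omega)}-\sqrt{D_m(\Omega)}\le 2\sqrt{D(\mathcal P_l)}. \tag{3}
$$

## 3 Order Preservation

Write $i\prec j$ if some path from $i$ to $j$ has strictly increasing predictions. Our analysis starts from the following invariant, which needs no assumption on the graph or the data.

**Theorem 3.1.** *If an edge joins $i\in A$ and $j\in B$, where $A$ and $B$ are distinct groups of $\mathcal P_l$, then*
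$$
\operatorname{sign}(\mu(B)-\mu(A))=\operatorname{sign}(f_j-f_i).
$$
*Consequently, the group mean is nondecreasing along $\prec$. Moreover, if $i\prec j\prec i'$ and $i,i'$ belong to one group, then $j$ belongs to that group.*

In the language of mathematical morphology, the surrogate is a monotone planing of the predictions (Meyer, 1998). On the complete graph, the last assertion corresponds to the one-dimensional convexity lemma of Großwendt et al. (2019).

Theorem 3.1 already limits bridges. A group that passes through a range of values must contain every vertex lying between two of its members in the order $\prec$. We next show that, in a dense sample, these vertices fill entire contours.

## 4 Continuum Limit

Let $\mathcal X\subset\mathbb R^d$ be compact and connected, and let $f:\mathcal X\to\mathbb R$ be Lipschitz and nonconstant. Vertex $i$ has a location $x_i\in\mathcal X$ and the prediction $f_i=f(x_i)$. The locations may depend on $n$.

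A *contour* is a connected component of a level set of $f$. Let $\pi:\mathcal X\to\Gamma$ be the quotient map that collapses each contour to a point, and put $z_i=\pi(x_i)$. We also regard $f$ as a function on $\Gamma$.

**Assumption 4.1.** The space $\Gamma$ is a finite graph, whose vertices and edges we call *nodes* and *branches*, and $f$ is strictly monotone on each branch. For every compact arc $I$ in the interior of a branch, there is a constant $\Lambda$ with the following property. Any $x,y\in\pi^{-1}(I)$ with $f(x)<f(y)$ are joined by a $\Lambda$-Lipschitz curve $\gamma:[0,1]\to\mathcal X$ such that $f\circ\gamma$ is affine.

The length of a branch is the variation of $f$ along it. Let $\rho$ be the resulting path metric, $|\Gamma|$ the total length, and $e$ the number of branches. Let $h_n=\max_{x\in\mathcal X}\min_i\|x-x_i\|$ be the spacing of the locations.

**Assumption 4.2.** The empirical distribution of the locations converges weakly to a measure $\nu$ with support $\mathcal X$. Its image $P=\pi_*\nu$ has a density $p$ with respect to length on $\Gamma$. The graph $G$ joins all pairs at distance at most $r_n$, where $r_n\to0$ and $r_n/h_n\to\infty$. Further edges are allowed, provided that the maximum edge length tends to zero.

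These assumptions cover, for example, Gaussian process posterior means with a squared exponential kernel on a convex polytope.

**Proposition 4.3.** *Let $\mathcal X$ be a full-dimensional convex polytope, and let $f$ be nonconstant and real-analytic near $\mathcal X$. Then Assumption 4.1 holds. Suppose also that the locations are independent samples from a density bounded above and below by positive constants. Then Assumption 4.2 holds almost surely for the symmetrized $k_n$-nearest-neighbor graph whenever $k_n/\log n\to\infty$ and $k_n/n\to0$.*

Assumptions 4.1 and 4.2 are in force throughout Sections 4 and 5.

### 4.1 Reeb Partition

We first record how finely the graph resolves $\Gamma$.

**Lemma 4.4.** *There is a sequence $\theta=\theta_n\to0$ such that the following hold for large $n$.*

1. *Every edge $\{i,j\}$ satisfies $\rho(z_i,z_j)\le\theta$.*
2. *Every point of $\Gamma$ is within $\theta/2$ of some $z_i$.*
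3. *If $z_i,z_j$ lie on one branch at distance at least $\theta$ from the nodes, and $f_j\ge f_i+\theta$, then $i\prec j$.*
4. *For every compact connected $L\subseteq\Gamma$, some connected vertex set contains $\{i:z_i\in L\}$ and is contained in $\{i:\rho(z_i,L)\le\theta\}$.*

For a connected vertex set $A$, let $H(A)\subseteq\Gamma$ consist of the points $z_i$ with $i\in A$, together with a shortest path between the endpoints' images for each edge of $G[A]$. This *hull* is compact and connected. Each of its points is within $\theta/2$ of some $z_i$ with $i\in A$. For a point $z$ on a branch, we write $z+t$ for the point of that branch with value $f(z)+t$.

**Lemma 4.5.** *The following hold for large $n$, simultaneously for all groups $A$ at all stages.*

1. *If $z_j$ is more than $3\theta$ from the nodes and $[z_j-2\theta,z_j+2\theta]\subseteq H(A)$, then $j\in A$.*
2. *For each $\varepsilon>0$, there is $a>0$, independent of $n$, such that $w(A)\le a$ implies $\operatorname{diam}H(A)\le\varepsilon$.*

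Lemma 4.5 controls the shape of a group but not its error. The sum in (2) has almost $n$ terms, and the elementary bound $\lambda_t\le R^2/t$ is not summable. In particular, a large group could accumulate error by absorbing many small groups with very different means. We show that a small group can be absorbed in this way only near a node or in a thin gap between two thick bands. This gives the main step of the analysis.

**Lemma 4.6.** $\displaystyle\lim_{J\to\infty}\limsup_{n\to\infty}D(\mathcal P_J)=0.$

We can now describe the limit of the groups.

**Definition 4.7.** A *Reeb partition* is a finite cover $\mathcal K$ of $\Gamma$ by compact connected *pieces*, none of which is a single point, with finite pairwise intersections. Its error is
$$
D_\Gamma(\mathcal K)=\sum_{K\in\mathcal K}\min_{y\in\mathbb R}\int_K(f-y)^2\,dP .
$$

**Theorem 4.8.** *Fix $l$. Every subsequence of $n$ has a further subsequence along which the groups $S_1,\dots,S_l$ of $\mathcal P_l$, suitably numbered, satisfy*
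$$
H(S_k)\to K_k\ \text{ in Hausdorff distance},\qquad D(\mathcal P_l)\to D_\Gamma(\mathcal K),
$$
*for a Reeb partition $\mathcal K=(K_1,\dots,K_l)$. Moreover,*
$$
\lim_{l\to\infty}\limsup_{n\to\infty}\max_{A\in\mathcal P_l}\operatorname{diam}H(A)=0. \tag{4}
$$

Theorem 4.8 concerns every vertex, including sets of vanishing weight. Along the subsequence, all locations above a compact subset of the interior of $K_k$ eventually belong to $S_k$. No other group can cross that part of the domain, even along a path one vertex wide. Adjacency also passes to the limit.

**Lemma 4.9.** *Along a subsequence as in Theorem 4.8, the following hold for large $n$.*

1. *Groups with disjoint pieces are not adjacent.*
2. *Fix a compact connected $L\subseteq\Gamma$ that shares an arc with every piece it meets. Then the groups whose pieces meet $L$ have a connected union.*

### 4.2 Approximation Ratio

Since the limiting groups are arranged along a one-dimensional space, their error is governed by
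$$
Q=\int_\Gamma p^{1/3}\in\bigl(0,|\Gamma|^{2/3}\bigr].
$$

**Theorem 4.10.** *For every $l>3e$,*
$$
\limsup_{n\to\infty}D(\mathcal P_l)\le\frac{|\Gamma|^2}{4(l-3e)^2}.
$$
*Moreover,*
$$
\limsup_{l\to\infty}\,l^2\limsup_{n\to\infty}D(\mathcal P_l)\le \frac{Q^3}{4}.
$$

The first bound depends on neither the dimension nor the distribution of the locations. It shows that the gap in (3) is asymptotically at most $|\Gamma|/(l-3e)$.

For comparison, let $D_l^\tau$ be the minimum error of a partition into at most $l$ connected sets in which every prediction is within $\tau$ of the mean of its set. This condition forbids bridges through substantially different values and places no restriction on shape. By (4), $\mathcal P_l$ satisfies it for any fixed $\tau>0$ once $l$, and then $n$, is large. Let $D_l^*$ be the minimum error over all partitions into at most $l$ sets, connected or not. Finally, let $b$ be the maximum number of contours in a level set.

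**Theorem 4.11.** *The following inequalities hold:*
$$
\lim_{\tau\downarrow0}\liminf_{l\to\infty}\,l^2\liminf_{n\to\infty}D_l^\tau\ge\frac{Q^3}{12},
\qquad
\liminf_{l\to\infty}\,l^2\liminf_{n\to\infty}D_l^*\ge\frac{Q^3}{12b^2}.
$$

Dividing the bounds in Theorems 4.10 and 4.11 gives the approximation guarantee.

**Corollary 4.12.** *Ward merging satisfies*
$$
\lim_{\tau\downarrow0}\limsup_{l\to\infty}\limsup_{n\to\infty}\frac{D(\mathcal P_l)}{D_l^\tau}\le3,
\qquad
\limsup_{l\to\infty}\limsup_{n\to\infty}\frac{D(\mathcal P_l)}{D_l^*}\le3b^2 .
$$

Thus, even with unrestricted bridges, the asymptotic error can improve by at most a factor that depends only on the topology of the predictor.

## 5 Two-Stage Partitioning

We now fix the number $m$ of final regions. Let $D_\Gamma^*(m)$ be the infimum of $D_\Gamma$ over Reeb partitions with at most $m$ pieces. This quantity depends only on $f$, $\nu$, and $m$.

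We also consider a replacement for the mixed-integer program in the second stage. Contract the groups of $\mathcal P_l$ to obtain a graph $G_\circ$, and take any spanning tree of it. Take $l+1$ equally spaced values spanning the predictions. Delete at most $m-1$ tree edges and give each component one of these values, so as to minimize
$$
\sum_{k=1}^l w(S_k)(\mu(S_k)-y_k)^2, \tag{5}
$$
where $y_k$ is the value given to the component of $S_k$. The components form a partition in $\underline\Omega$, whose error we denote by $\widehat D_m$. Dynamic programming on trees is standard in connected clustering (see Eube et al., 2025). The new point is that restricting to a spanning tree can lose nothing in the limit.

**Theorem 5.1.** *Suppose that every node of $\Gamma$ has degree at most three. For both $D_m=D_m(\underline\Omega)$ and $D_m=D_m(\Omega)$,*
$$
\lim_{l\to\infty}\limsup_{n\to\infty}\,|D_m-D_\Gamma^*(m)|=0 .
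$$
*If $\Gamma$ is also a tree, the same holds for $D_m=\widehat D_m$. Given the spanning tree and the weights and means of the groups, (5) can be minimized with $O(l^2m^2)$ arithmetic operations.*

The degree condition prevents two pieces from crossing at a node. The Reeb graph is a tree when $\mathcal X$ is convex, in which case it is usually called the contour tree. Under these conditions, a computation polynomial in $m$ and $l$ is asymptotically optimal even over the flexible search space $\Omega$.

## 6 Bounded Neighborhoods

We finally drop the assumptions of Section 4 and consider neighborhoods of bounded size. On the square grid, Theorem 3.1 controls the total variation of the surrogate. An isoperimetric count of the groups, in the spirit of Koepfler et al. (1994), then gives a finite-sample bound.

**Theorem 6.1.** *Let $G$ contain the $N\times N$ grid as a spanning subgraph. Suppose that the edges of each row and each column can be divided into at most $q$ paths on which the predictions are monotone. Then, for every $l$,*
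$$
D(\mathcal P_l)\le\frac{32q^2R^2}{l}.
$$

This applies, for example, to every polynomial of degree $q\ge1$. The slower rate is real, and it can persist for any constant ratio of radius to spacing.

**Theorem 6.2.** *Fix an integer $M\ge0$. Let $\phi(u)=u+u^2/100$, and define*
$$
\mathcal X=\{(u-Mv,v):u,v\in[0,1]\},\qquad f(u-Mv,v)=\phi(u)+\sqrt2\,\phi(v).
$$
*Let $l$ be a power of $4$, and let $N>\max\{M,2l\}$ be a power of $2$. Place $n=N^2$ locations at $u,v\in\{0,1/(N-1),\dots,1\}$, and join the pairs at distance at most $r=\sqrt{M^2+1}/(N-1)$. Then $r\ge Mh_n/2$, and*
$$
D(\mathcal P_l)\ge\frac{3}{16l}.
$$
*In contrast, some partition into $l$ connected sets has error at most $3/(2l^2)$ and all residuals at most $3/l$.*

The case $M=0$ is the square grid, so Theorem 6.1 has the correct order in $l$. For every $M$, the predictor is a quadratic polynomial without critical points, yet the approximation ratio is at least $l/8$. Hence the condition $r_n/h_n\to\infty$ in Theorem 4.10 and Corollary 4.12 cannot be replaced by a constant lower bound.

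## 7 Conclusion

We showed that contiguity-constrained Ward merging preserves the local order of the predictions. Under Assumptions 4.1 and 4.2, this forces its groups to follow entire contours. The groups then contain no bridges and attain the optimal error rate, with an explicit asymptotic ratio. When the Reeb graph has maximum degree three, the two-stage optimum converges to that of a partitioning problem on this graph.

We do not claim that the constant $3$ is sharp. Our limit theorems also do not cover random graphs with a fixed number of neighbors, such as the 10-nearest-neighbor graphs in the experiments of Shikuri (2026). Determining the rate on such graphs remains open.

## References

Acharya, J., Diakonikolas, I., Li, J., and Schmidt, L. (2016). Fast algorithms for segmented regression. *ICML*. arXiv:1607.03990.

Beaulieu, J.-M. and Goldberg, M. (1989). Hierarchy in picture segmentation: A stepwise optimization approach. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 11.

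Carrière, M., Michel, B., and Oudot, S. (2018). Statistical analysis and parameter selection for Mapper. *Journal of Machine Learning Research*, 19.

Eube, J., Luo, K., Reineccius, D., Röglin, H., and Schmidt, M. (2025). Connected $k$-median with disjoint and non-disjoint clusters. arXiv:2507.02774.

Ferligoj, A. and Batagelj, V. (1982). Clustering with relational constraint. *Psychometrika*, 47.

Graf, S. and Luschgy, H. (2000). *Foundations of Quantization for Probability Distributions*. Springer.

Großwendt, A., Röglin, H., and Schmidt, M. (2019). Analysis of Ward's method. *SODA*. arXiv:1907.05094.

Guo, D. (2008). Regionalization with dynamically constrained agglomerative clustering and partitioning (REDCAP). *International Journal of Geographical Information Science*, 22.

Hillebrand, J., Höckendorff, J., Kusche, J., Luo, K., Röglin, H., Schmidt, M., Sohler, C., and Uebbing, B. (2026). Connected subspace clustering: Hardness, a scalable heuristic, and an application to sea level geodesy. arXiv:2608.14215.

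Koepfler, G., Lopez, C., and Morel, J.-M. (1994). A multiscale algorithm for image segmentation by variational method. *SIAM Journal on Numerical Analysis*, 31.

Meyer, F. (1998). From connected operators to levelings. In *Mathematical Morphology and its Applications to Image and Signal Processing*.

Randriamihamison, N., Vialaneix, N., and Neuvial, P. (2021). Applicability and interpretability of Ward's hierarchical agglomerative clustering with or without contiguity constraints. *Journal of Classification*, 38. arXiv:1909.10923.

Reeb, G. (1946). Sur les points singuliers d'une forme de Pfaff complètement intégrable ou d'une fonction numérique. *Comptes Rendus de l'Académie des Sciences*, 222.

Shikuri, Y. (2026). Interpretable graph partitioning for spatial prediction. arXiv:2610.16063.

Singh, G., Mémoli, F., and Carlsson, G. (2007). Topological methods for the analysis of high dimensional data sets and 3D object recognition. *Eurographics Symposium on Point-Based Graphics*.

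Souček, J. and Souček, V. (1972). Morse–Sard theorem for real-analytic functions. *Commentationes Mathematicae Universitatis Carolinae*, 13.

Ward, J. H. (1963). Hierarchical grouping to optimize an objective function. *Journal of the American Statistical Association*, 58.

# Supplementary Materials

## A Notation

| Notation | Description |
|---|---|
| $n,\ l,\ m$ | numbers of vertices, groups, and final regions |
| $w(A),\ \mu(A)$ | weight and mean prediction of $A$ |
| $\mathcal P_l,\ \lambda_l$ | Ward partition into $l$ groups and its next merge cost |
| $D,\ D_\Gamma$ | errors of a vertex partition and of a Reeb partition |
| $\Gamma,\ \pi,\ \rho,\ e$ | Reeb graph, quotient map, metric, and number of branches |
| $z_i,\ H(A)$ | contour of vertex $i$ and hull of $A$ |
| $P,\ p,\ Q$ | limiting measure on $\Gamma$, its density, and $\int_\Gamma p^{1/3}$ |
| $h_n,\ r_n,\ \theta_n$ | spacing, radius, and resolution on $\Gamma$ |

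## B Proofs

An *arc* always means a nondegenerate subinterval of a branch. We use two elementary facts.

First, a compact connected subset of $\Gamma$ meets each arc in at most two intervals. If its diameter is at least $\varepsilon$, it therefore contains an arc of length $\varepsilon/(2e)$.

Second, $P$ has no atoms and gives positive mass to every arc. The empirical measure $P_n$ of the $z_i$ thus converges to $P$ uniformly over arcs. By compactness, the $P$-masses of arcs of a given length are bounded away from zero.

### B.1 Proof of Theorem 3.1

The sign identity holds for singletons. Suppose that it holds before $A$ and $B$ are merged into $U$. It suffices to check edges from $A$ to a third group $C$, since $B$ is symmetric. By the decomposition of the sum of squares and the greedy choice,
$$
w(A)(\mu(U)-\mu(A))^2\le c(A,B)\le c(A,C).
$$
If $\mu(C)=\mu(A)$, this gives $\mu(U)=\mu(A)$. Otherwise, the strict form of (1) gives
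$$
|\mu(U)-\mu(A)|<|\mu(C)-\mu(A)|.
$$
In both cases, $\mu(C)-\mu(U)$ has the sign of $\mu(C)-\mu(A)$, which completes the induction.

Along a path with strictly increasing predictions, the group mean therefore increases strictly whenever the group changes. Such a path cannot leave a group and return to it. The remaining assertions follow. ∎

### B.2 Proof of Proposition 4.3

Let $Z$ consist of the critical values of $f$ on the relative interiors of all faces, including the values at the vertices of $\mathcal X$. A real-analytic function has finitely many critical values on a compact set (Souček and Souček, 1972), so $Z$ is finite.

Let $[s,t]\subset f(\mathcal X)\setminus Z$. Take $x\in f^{-1}[s,t]$ in the relative interior of a face $F$, and choose a vector $v$ parallel to $F$ with $\partial_vf(x)>0$. Every face meeting a small neighborhood of $x$ contains $F$. Hence the field $v/\partial_vf$ is tangent to all these faces. A partition of unity gives a smooth field whose flow $\Phi$ preserves the faces and increases $f$ at unit speed. The flow is a Lipschitz homeomorphism from $f^{-1}(s)\times[0,t-s]$ onto $f^{-1}[s,t]$.

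By the implicit function theorem, projection along $v$ makes $f^{-1}(s)$ locally bi-Lipschitz to a relatively open subset of a convex cone. It thus has finitely many contours, and any two points in one contour are joined within it by a curve of uniformly bounded length. Let $x,y$ flow back to the same contour, and let $\beta$ be such a curve between their base points, parametrized at constant speed. The curve required in Assumption 4.1 is
$$
\gamma(u)=\Phi_{(1-u)f(x)+uf(y)-s}(\beta(u)).
$$

The part of $\Gamma$ with values outside $Z$ is consequently a finite union of open intervals. The limit set in $\mathcal X$ of each end of these intervals is a decreasing intersection of compact connected sets, so it lies in one contour. Suppose that a contour at a level in $Z$ contained no such limit set. Some relatively open and closed subset of that level set would contain this contour and avoid the finitely many limit sets. That subset would be open and closed in $\mathcal X$, which is impossible. Hence there are finitely many contours at levels in $Z$. Since the Reeb space of a continuous function on a compact metric space is Hausdorff, $\Gamma$ is the finite graph with these contours as nodes.

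For Assumption 4.2, the gradient of $f$ is nonzero almost everywhere, so $P$ has a density. A small ball of radius $s$ centered in $\mathcal X$ has $\nu$-mass of order $s^d$. Chernoff and union bounds show that, almost surely, $h_n=O((\log n/n)^{1/d})$ and all distances to $k_n$-th neighbors are of order $(k_n/n)^{1/d}$. Take $r_n$ to be a small constant multiple of the latter quantity. ∎

### B.3 Proof of Lemma 4.4

We prove each assertion for fixed $\theta>0$ and large $n$. A diagonal choice then gives $\theta_n\to0$. Parts 1 and 2 follow from the uniform continuity of $\pi$.

For part 3, let $\Lambda$ be valid for all branches after removing length $\theta$ from each end. Take the curve $\gamma$ from $x_i$ to $x_j$, and put $t=\lceil2\Lambda/r_n\rceil$. Replace each point $\gamma(s/t)$ with $0<s<t$ by a location within distance $h_n$. Consecutive locations are at distance at most $r_n/2+2h_n\le r_n$. Their predictions increase by at least
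$$
\theta/t-2\operatorname{Lip}(f)\,h_n .
$$
This is positive for large $n$, because $th_n\to0$.

For part 4, the set $\pi^{-1}(L)$ is connected, since $\pi$ is a closed map with connected fibers. Take all locations within $h_n$ of it. Their closed $h_n$-balls cover $\pi^{-1}(L)$, and each ball meets this set. The intersection graph of the balls is therefore connected, and it is a subgraph of $G$ when $r_n\ge2h_n$. Uniform continuity of $\pi$ gives the required containment. ∎

### B.4 Proof of Lemma 4.5

For part 1, choose $i_\pm\in A$ with $z_{i_\pm}$ within $\theta/2$ of $z_j\pm3\theta/2$. Lemma 4.4(3) gives $i_-\prec j\prec i_+$. Hence $j\in A$ by Theorem 3.1.

For part 2, a hull of diameter greater than $\varepsilon$ contains an arc of length $\varepsilon/(2e)$. By part 1, the group contains all locations above the middle third of this arc when $n$ is large. Take $a$ to be half the infimum of $P(I)$ over arcs $I$ of length $\varepsilon/(6e)$. ∎

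### B.5 Proof of Lemma 4.6

Fix $\eta>0$ and $0<\varepsilon<\eta/10$, and take $a$ from Lemma 4.5(2). Call a group *light* if its weight is at most $a$, and *heavy* otherwise. Let $n$ be large enough that singletons are light and $\theta\le\varepsilon/3$.

The smallest group of $\mathcal P_t$ has weight at most $1/t$. By (1), every merge leading to $\mathcal P_J$ therefore costs at most $R^2/J$. We divide these merges into three classes.

**Merges with a light result.** Their total cost is the sum of the errors within the maximal light groups. These groups are disjoint and have hulls of diameter at most $\varepsilon$. The total is thus at most $\varepsilon^2$.

**Merges of two light groups into a heavy group, or of two heavy groups.** Merges of the first kind produce disjoint heavy sets, so there are at most $1/a$ of them. Each merge of the second kind reduces the number of heavy groups, so there are also at most $1/a$ of these. The total cost is at most $2R^2/(aJ)$.

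**Merges of a light group $X$ with a heavy group.** The sets $X$ occurring here are pairwise disjoint. The merges of cost at most $4\eta^2w(X)$ contribute at most $4\eta^2$ in total. Call every other $X$ *trapped*. Its merge costs at most $R^2w(X)$. By the greedy choice and (1), every group $C$ adjacent to a trapped $X$ just before its merge satisfies
$$
|\mu(C)-\mu(X)|>2\eta. \tag{6}
$$
It remains to bound the total weight of the trapped groups.

*Claim.* Let $X$ be trapped, and let $i\in X$ with $z_i$ more than $\eta$ from the nodes. Just before $X$ is merged, every vertex $j$ on the same branch with
$$
3\varepsilon\le|f_j-f_i|\le\eta/2
$$
belongs to a heavy group.

By symmetry, it suffices to consider $f_j>f_i$. Choose a vertex $i_+$ with $z_{i_+}$ within $\theta/2$ of $z_i+2\varepsilon$. Then $i_+\notin X$ and $i\prec i_+$. An increasing path from $i$ to $i_+$ leaves $X$ into an adjacent group $C$. Theorem 3.1 and (6) give
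$$
\mu(C)>\mu(X)+2\eta\ge f_i+2\eta-\varepsilon .
$$
Thus $H(C)$ has a point more than $\eta$ from $z_i$. It also has a point within $\varepsilon+\theta<2\varepsilon$ of $z_i$. Hence $C$ is heavy, and the connected set $H(C)$ contains at least one of
$$
[z_i-\eta,\ z_i-2\varepsilon],\qquad[z_i+2\varepsilon,\ z_i+\eta].
$$
If it contained the first arc, some $i_-\in C$ would lie within $\theta/2$ of $z_i-2\varepsilon$. Then $i_-\prec i$, giving $\mu(C)\le\mu(X)$, a contradiction. So $H(C)$ contains the second arc, and Lemma 4.5(1) gives $j\in C$. This proves the claim.

Let $Y$ be the set of points $z_i$ that come from trapped groups and are more than $\eta$ from the nodes. Consider two such points on one branch, and apply the claim to the one whose trapped group is merged first. At that time, the other vertex still belongs to a light group. Their values therefore differ either by less than $3\varepsilon$ or by more than $\eta/2$.

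Divide $\Gamma$ into at most $2|\Gamma|/\eta+e$ arcs of length at most $\eta/2$. Within each, $Y$ is contained in an arc of length at most $3\varepsilon$. Writing $N_\eta$ for the closed $\eta$-neighborhood of the nodes, we obtain
$$
\limsup_{n\to\infty}D(\mathcal P_J)\le\varepsilon^2+\frac{2R^2}{aJ}+4\eta^2+R^2\left\{P(N_\eta)+\Bigl(\frac{2|\Gamma|}{\eta}+e\Bigr)\sup_{|I|\le3\varepsilon}P(I)\right\}.
$$
Let $J\to\infty$, then $\varepsilon\to0$, and finally $\eta\to0$. ∎

### B.6 Proof of Theorem 4.8

Pass to a subsequence along which each $H(S_k)$ converges in Hausdorff distance to a set $K_k$. These limits are compact and connected. They cover $\Gamma$ by Lemma 4.4(2).

Suppose that two limits have an infinite intersection. They then share an arc $I$ away from the nodes. Each of the two hulls contains all of $I$ except for at most three gaps of vanishing length. The hulls thus share an arc whose length is bounded away from zero. A location near its middle belongs to both groups by Lemma 4.5(1), which is impossible. Hence all pairwise intersections are finite.

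If a compact set meets only $K_k$, all locations above it eventually belong to $S_k$. Since $P$ has no atoms,
$$
\frac1n\sum_{i\in S_k}f_i^s\to\int_{K_k}f^s\,dP\qquad(s=0,1,2). \tag{7}
$$
In particular, $D(\mathcal P_l)$ converges to the sum of the errors of the $K_k$. This sum is positive, since some $K_k$ contains an arc.

Suppose that some $K_k$ is a point, so that $w(S_k)\to0$. For every $t>l$, the partition $\mathcal P_t$ has a group inside $S_k$. Hence $\lambda_t\le R^2w(S_k)\to0$. For every fixed $J>l$, it follows that $D(\mathcal P_l)-D(\mathcal P_J)\to0$. Lemma 4.6 then gives $D(\mathcal P_l)\to0$, a contradiction. The limits therefore form a Reeb partition.

For (4), suppose that $\limsup_n\max_{A\in\mathcal P_l}\operatorname{diam}H(A)>\varepsilon$. Some limiting piece then contains an arc of length $\varepsilon/(2e)$, so
$$
\limsup_{n\to\infty}D(\mathcal P_l)\ge\inf_{|I|=\varepsilon/(2e)}\ \min_y\int_I(f-y)^2\,dP>0 .
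$$
The lower bound does not depend on $l$. By Lemma 4.6, this can happen for only finitely many $l$. ∎

### B.7 Proof of Lemma 4.9

Part 1 follows from Hausdorff convergence and Lemma 4.4(1).

For part 2, take the connected vertex set supplied by Lemma 4.4(4). For large $n$, it avoids all groups whose pieces are disjoint from $L$. Every other piece shares with $L$ an arc that meets no further piece. For large $n$, this arc carries locations, all of which belong to the corresponding group. The connected vertex set thus meets each of the remaining groups. Since the groups are connected, so is their union. ∎

### B.8 Proof of Theorem 4.10

Subdivide the branches into closed arcs $I_1,\dots,I_s$, and put
$$
\widetilde Q=\sum_{u=1}^sP(I_u)^{1/3}|I_u|^{2/3}.
$$
Fix $t>3s$. Take a subsequence along which $\lambda_t$ tends to its upper limit $\lambda$ and $\mathcal P_t$ converges as in Theorem 4.8.

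A piece containing an endpoint of some $I_u$ contains an initial segment of one of these arcs. Distinct pieces cannot use the same end of the same arc, so there are at most $2s$ such pieces. Every other piece is an arc in the interior of some $I_u$. The pieces inside a given $I_u$ form a chain in which consecutive pieces share an endpoint. There are consequently at least $t-3s$ consecutive pairs in total.

Consider such a pair $K,K'$, and let $\Delta$ be the absolute difference of their means. Apply Lemma 4.9(2) to a short arc around their common endpoint. The corresponding groups are adjacent for large $n$, so (1) and (7) give
$$
4\lambda\le(P(K)+P(K'))\,\Delta^2 .
$$
Over the pairs in $I_u$, the quantities $P(K)+P(K')$ sum to at most $2P(I_u)$. The differences $\Delta$ sum to at most $|I_u|$. Taking cube roots, applying Hölder's inequality within each $I_u$, and summing over $u$ yields
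$$
(t-3s)(4\lambda)^{1/3}\le2^{1/3}\widetilde Q .
$$
Therefore,
$$
\limsup_{n\to\infty}\lambda_t\le\frac{\widetilde Q^3}{2(t-3s)^3}.
$$
For fixed $J>l>3s$, equation (2) now gives
$$
\limsup_{n\to\infty}D(\mathcal P_l)\le\sum_{t=l+1}^{J}\frac{\widetilde Q^3}{2(t-3s)^3}+\limsup_{n\to\infty}D(\mathcal P_J).
$$
Letting $J\to\infty$ and using Lemma 4.6, we obtain
$$
\limsup_{n\to\infty}D(\mathcal P_l)\le\frac{\widetilde Q^3}{4(l-3s)^2}. \tag{8}
$$

Without subdivision, $s=e$, and Hölder's inequality gives $\widetilde Q^3\le|\Gamma|^2$. This proves the first assertion.

For the second, write $\widetilde Q=\int_\Gamma\widetilde p^{\,1/3}$, where $\widetilde p$ averages $p$ over each $I_u$. As the mesh tends to zero, $\widetilde p\to p$ in $L^1$. Since $|\widetilde p^{\,1/3}-p^{1/3}|\le|\widetilde p-p|^{1/3}$, we have $\widetilde Q\to Q$. Multiply (8) by $l^2$, let $l\to\infty$, and then refine the subdivision. ∎

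### B.9 Proof of Theorem 4.11

For a finite measure $\xi$ on a compact interval, define
$$
V_k(\xi)=\min_{1\le|Y|\le k}\int\min_{y\in Y}(t-y)^2\,d\xi(t).
$$
For fixed $k$, this quantity is continuous under weak convergence. If $\xi$ has a density $\psi$, the classical quantization theorem (Graf and Luschgy, 2000, Theorem 6.2) states that
$$
\lim_{k\to\infty}k^2V_k(\xi)=\frac1{12}\Bigl(\int\psi^{1/3}\Bigr)^3. \tag{9}
$$

Fix a small $\tau>0$. Remove length $3\tau$ from both ends of each branch to obtain arcs $I_1,\dots,I_e$. Put $Q_u=\int_{I_u}p^{1/3}$, and let $\xi_u$ be the image of $P|_{I_u}$ under $f$.

Consider a connected set with residuals at most $\tau$ and a location above $I_u$. All values on its hull are within $2\tau+\theta/2<3\tau$ of the value at that location. The hull therefore cannot leave the branch. In particular, each set of an admissible partition has locations above at most one $I_u$. It follows that
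$$
\liminf_{n\to\infty}D_l^\tau\ge\min_{l_1+\dots+l_e\le l}\ \sum_{u=1}^eV_{l_u}(\xi_u),
$$
where the $l_u$ are positive integers.

Given $\varepsilon>0$, choose $k_0$ such that $V_k(\xi_u)\ge(1-\varepsilon)Q_u^3/(12k^2)$ for all $u$ and all $k\ge k_0$. Since $V_k$ is nonincreasing in $k$, Hölder's inequality gives
$$
\sum_uV_{l_u}(\xi_u)\ge\frac{1-\varepsilon}{12}\sum_u\frac{Q_u^3}{(l_u+k_0)^2}\ge\frac{(1-\varepsilon)(\sum_uQ_u)^3}{12(l+ek_0)^2}.
$$
Multiply by $l^2$, and let $l\to\infty$, $\varepsilon\to0$, and $\tau\to0$. Since $\sum_uQ_u\to Q$, the first inequality follows.

For the second, $D_l^*\to V_l(f_*P)$ as $n\to\infty$. The measure $f_*P$ has density $p_0(t)=\sum_{z:f(z)=t}p(z)$. This sum has at most $b$ terms, so concavity gives $Q\le b^{2/3}\int p_0^{1/3}$. Now apply (9). ∎

### B.10 Proof of Theorem 5.1

**Lower bound.** Fix $l$. Pass to a subsequence attaining $\liminf_nD_m(\underline\Omega)$ along which the groups converge and their optimal assignment to regions is constant. By Lemma 4.9(1), the pieces assigned to each region have a connected union. These unions form a Reeb partition with at most $m$ pieces. By (7),
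$$
\liminf_{n\to\infty}D_m(\underline\Omega)\ge D_\Gamma^*(m).
$$

**Upper bound.** Fix $\varepsilon>0$ and a Reeb partition $\mathcal L$ with at most $m$ pieces and error below $D_\Gamma^*(m)+\varepsilon$.

We first arrange that no node is shared by two pieces. At a node, each incident branch begins with an arc in exactly one piece. Since the degree is at most three, at most one piece contains two or more of these initial arcs. Give a small neighborhood of the node to that piece, or to any incident piece if there is no such piece. The node is a leaf of each other incident piece, so these pieces remain connected. For sufficiently small neighborhoods, the error stays below $D_\Gamma^*(m)+\varepsilon$.

The finitely many shared points now lie inside branches. Choose $\eta>0$ smaller than their distances to the nodes and than half their mutual distances. Decrease $\eta$ so that moving each shared point by at most $\eta$ also keeps the error below $D_\Gamma^*(m)+\varepsilon$.

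Let $l$ be large enough that the upper limit over $n$ in (4) is less than $\eta$. Take a subsequence attaining $\limsup_nD_m(\underline\Omega)$ along which the groups converge to $\mathcal K$. Each shared point of $\mathcal L$ lies in a piece of $\mathcal K$ that is an arc inside a branch. Move it to an endpoint of that arc. Every piece $L'$ of the resulting Reeb partition is then a union of pieces of $\mathcal K$.

Remove from $L'$ a very short end segment at each of its shared points. Lemma 4.9(2), applied to the remaining compact connected set, shows that the groups corresponding to $L'$ have a connected union for large $n$. We have thus constructed a partition in $\underline\Omega$. By (7), its limiting error is below $D_\Gamma^*(m)+\varepsilon$.

This proves the assertion for $\underline\Omega$. The assertion for $\Omega$ follows from (3) and Lemma 4.6.

**The tree case.** Repeat the construction along a subsequence attaining $\limsup_n\widehat D_m$. By Lemma 4.9(1), an edge of $G_\circ$ between two constructed regions joins groups whose pieces share one of the moved points. Removing that point separates the tree $\Gamma$ into two sides, and no other pair of pieces from opposite sides intersects. The edge is therefore a cut edge of $G_\circ$. It follows that each constructed region induces a connected subgraph of every spanning tree of $G_\circ$.

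The constructed partition is thus feasible in (5). Rounding its means to the prescribed values adds at most $(R/2l)^2$ to its error. Adding $D(\mathcal P_l)$ to (5) gives the error with the prescribed values, and replacing those values by the means cannot increase it. Hence
$$
\limsup_{n\to\infty}\widehat D_m\le D_\Gamma^*(m)+\varepsilon+(R/2l)^2 .
$$
Together with $\widehat D_m\ge D_m(\underline\Omega)$, this proves the limit.

To minimize (5), root the spanning tree. For each subtree, store the optimum for every value at its root and every budget of at most $m-1$ deleted edges. A child either keeps the value of its parent or uses its best value at the expense of one deletion. Incorporating one child takes $O(lm^2)$ operations, and there are $l-1$ children in total. ∎

### B.11 Proof of Theorem 6.1

Fix $t\ge2$, and let $g_i$ be the mean of the group of $i$ in $\mathcal P_t$. By Theorem 3.1, $g$ is monotone on each of the given paths. Therefore,
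$$
\sum_{\{i,j\}\text{ grid edge}}|g_i-g_j|\le2NqR. \tag{10}
$$

Every set $A$ with $|A|\le N^2/2$ has at least $\sqrt{|A|}$ grid edges leaving it. Indeed, if $A$ contains no full row and no full column, each row and column meeting it supplies such an edge. This gives at least $2\sqrt{|A|}$ edges. If it contains a full row but no full column, or conversely, there are at least $N$. If it contains both, apply the first case to its complement.

By (1), each edge leaving a group $A$ satisfies $|g_i-g_j|\ge N\sqrt{\lambda_t/|A|}$. At least $t-1$ groups have at most $N^2/2$ vertices, and each edge leaves at most two groups. Thus (10) gives
$$
(t-1)N\sqrt{\lambda_t}\le4NqR .
$$
By (2),
$$
D(\mathcal P_l)\le16q^2R^2\sum_{t>l}(t-1)^{-2}\le32q^2R^2/l .\qquad∎
$$

### B.12 Proof of Theorem 6.2

Index the locations by $(a,b)\in\{0,\dots,N-1\}^2$, where $(u,v)=(a,b)/(N-1)$.

**The graph.** An index difference $(\Delta a,\Delta b)$ corresponds to the displacement $(\Delta a-M\Delta b,\Delta b)/(N-1)$. Hence $G$ contains the index grid. If an edge has $\Delta b\ge1$, then $|\Delta a-M\Delta b|\le M$, which implies $\Delta a\ge0$. Every edge thus joins indices that are comparable in the coordinatewise order.

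Since $N-1\ge M$, the horizontal spans of consecutive rows of locations overlap. Their union contains the abscissa of every point of $\mathcal X$ between these rows. Therefore $h_n\le2/(N-1)$, and $r\ge Mh_n/2$.

**The merges.** We show by induction that the algorithm passes through the partitions into dyadic index blocks of sizes
$$
1\times1,\quad2\times1,\quad2\times2,\quad4\times2,\quad\dots,\quad N\times N .
$$
Suppose that the current blocks have size $s\times t$ and common weight $w$. If $s=t$, arrange them in lines in the $a$-direction and put $\alpha=s/(N-1)$. If $s=2t$, use lines in the $b$-direction and put $\alpha=\sqrt2\,t/(N-1)$. Each line has an even number of blocks.

A block mean is the sum of a term depending on its line and a term depending on its position in the line. Since $1\le\phi'\le1.02$ and $\phi$ is strictly convex, the increments along a line lie in $[\alpha,1.02\alpha]$ and increase strictly. The increments between consecutive lines are at least $\sqrt2\,\alpha$.

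Suppose that, in each line, an initial segment of blocks has been merged in consecutive pairs, and that some blocks remain unpaired. Merging two consecutive unpaired blocks in a line costs at most
$$
\tfrac w2(1.02\alpha)^2<0.53\,w\alpha^2 .
$$
We check that every other available merge costs more.

- Any other two adjacent unpaired blocks have means differing by at least $\sqrt2\,\alpha$. For different lines, this uses the comparability of the endpoints of an edge. The cost is at least $w\alpha^2$.
- Two adjacent pairs have means differing by at least $\sqrt2\,\alpha$, since the pairs in different lines are aligned. The cost is at least $2w\alpha^2$.
- A pair and an adjacent unpaired block have means differing by at least $1.5\alpha$ if they are in one line. Otherwise, the difference is at least $(\sqrt2-0.51)\alpha>0.9\alpha$. The cost is at least $\tfrac23w(0.9\alpha)^2=0.54\,w\alpha^2$.

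The next merge therefore joins consecutive unpaired blocks in a line. Since the increments increase strictly, these are the first two unpaired blocks of that line. The assumed pattern persists until all blocks are paired, which completes the induction.

Thus $\mathcal P_l$ consists of $s\times s$ blocks with $s^2=n/l$. Using $\phi'\ge1$ and $n\ge4l$, we obtain
$$
D(\mathcal P_l)\ge3\cdot\frac{s^2-1}{12(N-1)^2}\ge\frac14\Bigl(\frac1l-\frac1n\Bigr)\ge\frac3{16l}.
$$

**The comparison partition.** The range of $f$ has length $R=1.01(1+\sqrt2)$. Divide it into $l$ equal intervals, and partition the locations accordingly. The error is at most $R^2/(4l^2)\le3/(2l^2)$, and every residual is at most $3/l$.

It remains to check connectivity. Each increasing step in the index grid raises $f$ by at most $\beta=1.5/(N-1)$, and each interval has length $R/l>2\beta$. A part therefore meets a consecutive set of columns, and it meets each of them in an interval. Suppose that it meets columns $a$ and $a+1$, and let $(a,b)$ be its lowest point in column $a$. If $b>0$, the value at $(a,b)$ is within $\beta$ of the lower endpoint of the interval, so $(a+1,b)$ is also in the part. If $b=0$, the same conclusion follows from monotonicity and the fact that the part meets column $a+1$. Hence every part is connected. ∎
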